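# Population Recovery from Unknown Noise in Bounded VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy population recovery we observe strings drawn from an unknown distribution on $\{0,1\}^n$, after each coordinate has been flipped independently at its own rate. Lovett and Zhang gave a quasi-polynomial time algorithm for populations of $k$ strings when the rates are unknown and bounded away from $1/2$. We give an algorithm that runs in time $(n/\varepsilon)^{O(d)}$, where $d\le\log k$ is the VC dimension of the population, and that assumes nothing about the rates. This improves their bound in general, and is polynomial for all populations of bounded VC dimension. The algorithm outputs at most $k$ strings, and recovers the true parameters outside $O(d)$ coordinates, ignoring coordinates that are almost pure noise. If more strings may be output, the exponent of $1/\varepsilon$ becomes an absolute constant.

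## 1 Introduction

Suppose that a survey has $n$ yes/no questions, and that respondents sometimes reverse an answer, by mistake or to protect their privacy. How often this happens depends on the question, and the analyst does not know the rates. The truthful answers, however, have structure. For example, they may be determined by a few hidden traits of the respondent. Can the analyst separate this structure from the noise?

Formally, let $\pi$ be a distribution on $\{0,1\}^n$ whose support $V$ has size $k$, and let $\vec\mu\in[0,1]^n$ be a vector of noise parameters. A sample is generated in two steps:

- Draw $v\sim\pi$.
- Flip each bit $v_i$ independently with probability $(1-\mu_i)/2$.

We write $\sigma(\pi,\vec\mu)$ for the law of the result. The noise is *$\mu$-bounded* if every $\mu_i\ge\mu$.

This is a mixture of $k$ product distributions, a model whose study in learning theory goes back to Kearns et al. [KMR+94]. The algorithms for general mixtures in [FOS08; CM19] have a polynomial in $k$ in the exponent. Population recovery was introduced by Dvir et al. [DRWY12]. For known noise with constant $\mu$, the works [WY16; LZ15; DST16] led to a polynomial time algorithm. Some restriction on $V$ is needed even then [PSW17; DOS20].

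The closest work to ours is by Lovett and Zhang [LZ16], who treated unknown $\mu$-bounded noise. For fixed $\mu>0$, they find at most $k$ weighted strings and a noise vector that fit the observed distribution within statistical distance $\varepsilon$, in time
$$\mathrm{poly}\big(n^{\log k},\ (1/\varepsilon)^{\log^2k},\ k^{\log^3k}\big).$$
They ask for better parameters, and suggest $\mathrm{poly}((nk/\varepsilon)^{\log k\,(\log\log k)^2})$ as a target. We quote their ECCC report; the conference version is also quasi-polynomial. We know of no later published improvement.

### 1.1 Our results

We show that the exponent can be bounded in terms of the VC dimension of $V$ alone. Recall that $V$ *shatters* $S\subseteq[n]$ if all $2^{|S|}$ patterns occur among the restrictions of $V$ to $S$. The largest size of a shattered set is $\mathrm{VC}(V)$. Clearly $\mathrm{VC}(V)\le\log k$.

**Theorem 1.1 (Main theorem).** *Let $\pi$ be an unknown distribution whose support has size $k$ and VC dimension at most $d$, where $d\ge1$. Let $\vec\mu\in[0,1]^n$ be unknown. There is an algorithm which, given $d,\varepsilon$ and samples from $\sigma(\pi,\vec\mu)$, runs in time $(n/\varepsilon)^{O(d)}$ and with probability at least $0.99$ returns a distribution $\hat\pi$ and a vector $\hat\mu\in[0,1]^n$ such that:*

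1. *The support of $\hat\pi$ has size at most $k$ and VC dimension at most $d$.*
2. *$\sigma(\hat\pi,\hat\mu)$ and $\sigma(\pi,\vec\mu)$ are $\varepsilon$-close in statistical distance.*
3. *There is a set $E$ of at most $37d$ coordinates such that $|\hat\mu_i-\mu_i|\le\varepsilon/n$ for all $i\notin E$, and the marginals of $\hat\pi$ and $\pi$ on $\{i\notin E:\mu_i\ge\varepsilon/n\}$ are $\varepsilon$-close.*

*If the noise is promised to be $\mu$-bounded, we can also ensure $\hat\mu\in[\mu,1]^n$.*

Taking $d=\lfloor\log k\rfloor$ gives time $(n/\varepsilon)^{O(\log k)}$ with no dependence on $\mu$, which is below the target of [LZ16]. The main gain is that $d$ is often far smaller than $\log k$. It is constant for strings of bounded weight and for strings with a bounded number of runs. It is also constant when each answer is a linear threshold function of a bounded number of hidden real traits. These populations can have $k=n^{\Theta(1)}$, so any bound of the form $n^{\Theta(\log k)}$ is superpolynomial, while Theorem 1.1 is polynomial.

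Item 3 is a guarantee about the true parameters, which the main theorem of [LZ16] does not provide. Some exceptions are unavoidable. On $d$ coordinates, a constant string with $\mu_i=1/2$ is indistinguishable from a suitable product distribution with $\mu_i=1$. So the bound on $|E|$ is optimal up to a constant factor.

If the hypothesis may use more strings, the accuracy need not be raised to the power $d$.

**Theorem 1.2.** *In the setting of Theorem 1.1, a pair $(\hat\pi,\hat\mu)$ satisfying item 2 can be found with probability at least $0.99$:*

*(a) for $\mu$-bounded noise, in time $(n/\mu)^{O(d)}/\varepsilon^2$, where $\hat\mu\in[\mu,1]^n$ and the support of $\hat\pi$ has VC dimension $O(d)$;*

*(b) for arbitrary noise, in time $n^{O(d)}/\varepsilon^{O(1)}$, where the support of $\hat\pi$ has size $n^{O(d)}$.*

The factor $1/\varepsilon^2$ is needed even to learn a single bit. Replacing $n^{O(d)}$ by $n^{o(d)}$ in Theorem 1.1, even for $1/2$-bounded noise, would give an $n^{o(d)}$ dependence for learning $d$-sparse noisy parities (Claim A.1). We know of no such algorithm; see [Val15]. All hidden constants in our bounds are absolute, and we have not optimized them.

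### 1.2 Proof overview

We keep the plan of [LZ16]: list candidate noise vectors, fit a population to each, and prune. Also from [LZ16] is the idea of guessing a few noise parameters and reading the others from conditional biases. Their analysis uses the partial identification graphs of [WY16], whose labels and depth are bounded by $\log k$. We replace these by two other tools.

**Theorem 1.3 (Listing the noise parameters).** *In the setting of Theorem 1.1, for any $0<\lambda\le1/2$ we can compute in time $(n/\lambda)^{O(d)}$ a list $L\subset[0,1]^n$ which, with probability at least $0.999$, contains a vector $\tilde\mu$ with $\|\tilde\mu-\vec\mu\|_\infty\le\lambda$.*

If $S$ is a maximal shattered set, then each other coordinate is constant given some pattern on $S$, and this reveals its noise. That pattern may have probability $\lambda^{\Theta(d)}$. Guessing the noise on $S$ to such precision would cost $\lambda^{-\Theta(d^2)}$. Instead, we round the noise parameters up to a coarse grid and move the leftover noise into the population. A grid point is then exactly correct for a slightly different population, which is still concentrated on a set of VC dimension $O(d)$.

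The second tool says that small marginals determine such a population stably. Here $f_S$ is obtained from $f$ by summing over the coordinates outside $S$.

**Theorem 1.4 (Marginal inequality).** *Let $f:\{0,1\}^m\to\mathbb R$ have support of VC dimension at most $D$, where $m\ge2D$. Then*
$$\|f\|_1\le\sum_{|S|=2D}\|f_S\|_1 .$$

The proof deletes coordinates one at a time, using the edge bound of Haussler, Littlestone and Warmuth [HLW94]. Related deletion arguments are known for bounding packings [Hau95] and counting traces [Wu26, Appendix A]. Here we use one to control cancellation in a signed function.

Theorem 1.4 lets us fit a population by linear programming, and also certify the fit from small marginals. Finally, a comparison of each string with its neighbors removes the strings created by the leftover noise.

### 1.3 Open problems

Theorem 1.2 gains in $\varepsilon$ by enlarging the support. It would be interesting to find the exact tradeoff between the two. Another question is whether a parameter like the VC dimension controls the complexity when the noise may depend on the string.

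## 2 Preliminaries

Throughout, $n\ge2$, $0<\varepsilon\le 1/2$, the numbers $d,D\ge1$ are integers, and logarithms are in base two. Numerical inputs are short rationals, and linear programs are solved exactly.

### 2.1 Noisy distributions

We view distributions as real functions on the cube, so statistical distance is half the $\ell_1$ distance. Let
$$\|f\|_{(r)}=\max_{|S|\le r}\|f_S\|_1\le\|f\|_1,\qquad \chi_U(x)=(-1)^{\sum_{i\in U}x_i}.$$
Let $T_{\vec\mu}$ be the linear operator with $T_{\vec\mu}\pi=\sigma(\pi,\vec\mu)$. The operator $T_{\mu_S}$ applies only the noise on $S$. Products and quotients of noise vectors are taken coordinatewise. We use four standard facts.

- **(N1)** $T_{\vec\mu}T_{\nu}=T_{\vec\mu\nu}$, $(T_{\vec\mu}f)_S=T_{\mu_S}f_S$, and $\|T_{\vec\mu}f\|_1\le\|f\|_1$.
- **(N2)** If $\mu_i\ge\tau>0$ on $S$, then $\|T_{\mu_S}^{-1}f\|_1\le\tau^{-|S|}\|f\|_1$.
- **(N3)** $\|T_{\vec\mu}\pi-T_\nu\pi\|_1\le\sum_i|\mu_i-\nu_i|$ for every distribution $\pi$.
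- **(N4)** Among coordinates with flip probability at most $\gamma$, more than $t$ are flipped with probability at most $(n\gamma)^{t+1}$.

The first three follow from the case of one coordinate, and the last is a union bound.

We write $\sigma=\sigma(\pi,\vec\mu)$, and $\tilde\sigma$ for an empirical distribution of samples from it. By Hoeffding's inequality and a union bound over events on at most $r$ coordinates, $O((2^r+r\log n)/\eta^2)$ samples give $\|\tilde\sigma-\sigma\|_{(r)}\le\eta$ with probability at least $0.999$.

### 2.2 VC dimension

Let $V_S$ be the set of restrictions of $V$ to $S$. Let $V^{+t}$ be the set of strings within Hamming distance $t$ of $V$. Passing to a subset or a restriction does not increase the VC dimension.

**Theorem 2.1.** *Let $V\subseteq\{0,1\}^n$ have $\mathrm{VC}(V)\le d$.*

*(i) [Sau72; She72] $|V_S|\le\sum_{j\le d}\binom{|S|}{j}$ for every $S$. In particular $|V|\le n^{2d}$.*

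*(ii) [HLW94] At most $d|V|$ edges of the cube have both endpoints in $V$.*

The next claim is a routine consequence of (i), and is proved in the appendix.

**Claim 2.2.** *If $V,V'$ have VC dimension at most $d$ and $t\ge0$ is an integer, then $\mathrm{VC}((V\cup V')^{+t})\le9(d+t)$.*

### 2.3 Learning when the marginals are known

**Theorem 1.4 (restated).** *If $f:\{0,1\}^m\to\mathbb R$ has support of VC dimension at most $D$ and $m\ge2D$, then $\|f\|_1\le\sum_{|S|=2D}\|f_S\|_1$.*

*Proof.* We use induction on $m$. The case $m=2D$ is trivial, so let $m>2D$. For $u>0$ let $A_u=\{x:|f(x)|>u\}$, and let $e(A_u)$ be the number of cube edges inside it. Since $|a|+|b|-|a+b|\le2\min(|a|,|b|)$, Theorem 2.1(ii) gives
$$\begin{aligned}\sum_{i=1}^m\big(\|f\|_1-\|f_{[m]\setminus\{i\}}\|_1\big)&\le2\sum_{\text{edges }xy}\min(|f(x)|,|f(y)|)\\&=2\int_0^\infty e(A_u)\,du\le2D\int_0^\infty|A_u|\,du=2D\|f\|_1 .\end{aligned}$$
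Each $f_{[m]\setminus\{i\}}$ is supported on a restriction of the support of $f$, so the induction hypothesis applies to it. Hence
$$(m-2D)\|f\|_1\le\sum_i\|f_{[m]\setminus\{i\}}\|_1\le\sum_i\ \sum_{|S|=2D,\ i\notin S}\|f_S\|_1=(m-2D)\sum_{|S|=2D}\|f_S\|_1.\qquad\square$$

We use the following consequence. Let $H\subseteq[n]$, let $A\subseteq\{0,1\}^H$ have VC dimension at most $D$, and let $f:\{0,1\}^H\to\mathbb R$ be arbitrary. Then
$$\|f\|_1\le n^{2D}\Big(\|f\|_{(2D)}+2\sum_{x\notin A}|f(x)|\Big).\tag{1}$$
This is trivial if $|H|<2D$. Otherwise, apply Theorem 1.4 to $f\cdot1_A$ and use the triangle inequality.

**Lemma 2.3 (Reconstruction).** *There is an algorithm which, given tables $\tilde\alpha_S:\{0,1\}^S\to\mathbb Q$ for all $S\subseteq H$ with $|S|\le2D$, outputs a distribution $\beta$ on $\{0,1\}^H$ whose support has VC dimension at most $D$. Its running time is polynomial in $n^D$ and the input length.*

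*Suppose that a distribution $\alpha$ has mass at most $\theta$ outside some set of VC dimension at most $D$, and that $\|\tilde\alpha_S-\alpha_S\|_1\le\theta$ for all these $S$. Then $\|\beta-\alpha\|_1\le n^{9D}\theta$.*

*Proof.* For each $U\subseteq H$ of size $D+1$, let $a_U$ be a pattern minimizing $\tilde\alpha_U$. Define
$$B=\{x\in\{0,1\}^H: x_U\ne a_U\text{ for all such }U\}.$$
Then $\mathrm{VC}(B)\le D$. We list $B$ one coordinate at a time, as in [DRWY12]. At stage $j$ we keep the prefixes that avoid every $a_U$ with $U$ inside the first $j$ coordinates. They form a set of VC dimension at most $D$, so there are at most $n^{2D}$ of them.

If $B$ is empty, output any point mass. Otherwise, use linear programming to find a distribution $\beta$ on $B$ minimizing $\max_S\|\beta_S-\tilde\alpha_S\|_1$.

For the guarantee, note that each $U$ has a pattern of $\alpha$-mass at most $\theta$. Hence $\alpha_U(a_U)\le3\theta$, and $\alpha(B^c)\le w:=3n^{D+1}\theta$. If $w\ge1$, the claimed bound exceeds $2$ and there is nothing to prove. Otherwise $\alpha$ conditioned on $B$ is feasible, with value at most $\theta+2w$. So $\|\beta-\alpha\|_{(2D)}\le2\theta+2w$, and (1) gives
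$$\|\beta-\alpha\|_1\le n^{2D}(2\theta+4w)\le14n^{3D+1}\theta\le n^{9D}\theta.\qquad\square$$

## 3 Recovering populations with unknown noise parameters

From now on $\pi$ has support $V$, with $|V|=k$ and $\mathrm{VC}(V)\le d$.

### 3.1 Listing the noise parameters

**Theorem 1.3 (restated).** *For any $0<\lambda\le1/2$ we can compute in time $(n/\lambda)^{O(d)}$ a list $L\subset[0,1]^n$ which, with probability at least $0.999$, contains a vector $\tilde\mu$ with $\|\tilde\mu-\vec\mu\|_\infty\le\lambda$.*

Fix $\xi\in[\lambda/8,\lambda/4]$ with $1/\xi$ an integer. We first round the model, for the purpose of the analysis only. Let $G=\{i:\mu_i\ge\xi\}$. For $i\in G$, let $\mu_i'$ be $\mu_i$ rounded up to a multiple of $\xi^{20}$. For $i\notin G$, let $\mu'_i=\mu_i$. Set
$$\pi'=T_{\mu_G/\mu'_G}\,\pi,\qquad\text{so that}\qquad\sigma=T_{\mu'}\pi' .$$
The noise that takes $\pi$ to $\pi'$ flips each coordinate with probability at most $\xi^{19}$.

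**Definition 3.1 (Full sets).** *A set $S\subseteq G$ is* full *if $\pi'_S(a)\ge\xi^{|S|}$ for every $a\in\{0,1\}^S$.*

The empty set is full, so there is a full set that is maximal under inclusion.

**Claim 3.2.** *Every full set has size at most $18d$.*

*Proof.* Let $s=|S|>18d$ and $t=\lceil s/9\rceil-d-1\ge0$. Since $9(d+t)<s$, Claim 2.2 shows that $V^{+t}$ does not shatter $S$. So some $a\in\{0,1\}^S$ has distance at least $t+1\ge s/9-d>s/18$ from every string of $V_S$. Therefore $\pi'_S(a)\le\xi^{19s/18}<\xi^s$, and $S$ is not full. $\square$

**Claim 3.3.** *Let $S$ be a maximal full set and let $i\notin S$. Put $g=T_{\mu'_S}^{-1}\sigma_{S\cup\{i\}}$ and*
$$b_i=\max_{a\in\{0,1\}^S}\frac{|g(a,0)-g(a,1)|}{g(a,0)+g(a,1)}.\tag{2}$$
*Then $|b_i-\mu_i|\le2\xi$. Moreover, if $\|\tilde\sigma-\sigma\|_{(18d+1)}\le\xi^{36d+1}/4$, then using $\tilde\sigma$ in place of $\sigma$ keeps the denominators positive and changes $b_i$ by at most $\xi$.*

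*Proof.* Write $s=|S|$ and $q=\pi'_{S\cup\{i\}}$. Then $g=T_{\mu'_i}q$, so the ratio at $a$ equals
$$\mu'_i\cdot\frac{|q(a,0)-q(a,1)|}{\pi'_S(a)}\in[0,\mu'_i].$$
If $i\notin G$, then both $b_i$ and $\mu_i$ lie in $[0,\xi]$. If $i\in G$, then $S\cup\{i\}$ is not full, so there are a pattern $a$ and a bit $c$ with $q(a,c)<\xi^{s+1}\le\xi\pi'_S(a)$. Thus $(1-2\xi)\mu'_i\le b_i\le\mu'_i$. This proves the first assertion.

By (N2) and Claim 3.2, using $\tilde\sigma$ changes each numerator and denominator by at most $\Delta=\xi^{s+1}/4$. The true denominators are at least $\xi^s$, and the true ratios are at most $1$. So each ratio changes by at most $2\Delta/(\xi^s-\Delta)\le\xi$. $\square$

**Algorithm: List-Noise**

- **Input:** $d,\lambda$ and samples from $\sigma$.
- **Output:** A list $L$ of noise vectors.

1. Draw enough samples that $\|\tilde\sigma-\sigma\|_{(18d+1)}\le\xi^{36d+1}/4$ with probability at least $0.999$.
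2. Enumerate all $S\subseteq[n]$ with $|S|\le18d$, and all $\tilde\mu_S\in[\xi,1]^S$ whose entries are multiples of $\xi^{20}$. For each choice:
   - For every $i\notin S$, evaluate (2) with $\tilde\mu_S,\tilde\sigma$ in place of $\mu'_S,\sigma$, and set $\tilde\mu_i=\min(1,b_i)$.
   - Add $\tilde\mu$ to $L$, unless some denominator was not positive.

One of the choices is a maximal full set $S$ together with $\mu'_S$. By Claim 3.3, it gives $\|\tilde\mu-\vec\mu\|_\infty\le3\xi\le\lambda$. The number of choices and the number of samples are both $(n/\lambda)^{O(d)}$. This proves Theorem 1.3.

### 3.2 Fitting a population

This step has parameters $\tau\in(0,1]$, $\gamma\in(0,1/n]$ and an integer $t\ge1$. They determine
$$\lambda=\gamma\tau,\qquad D=9(d+t),\qquad\theta=(n\gamma)^{t+1},\qquad\kappa=n^{9D}\theta,\qquad\eta=\theta\tau^{2D}.\tag{3}$$
We assume that $\|\tilde\sigma-\sigma\|_{(54D)}\le\eta$. Each $\tilde\mu\in L$ gives a *candidate* $(H,\nu,\beta)$ as follows.

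- Let $H=\{i:\tilde\mu_i+\lambda\ge\tau\}$.
- Let $\nu_i=\min(1,\tilde\mu_i+\lambda)$ for $i\in H$, and $\nu_i=0$ otherwise.
- Let $\beta$ be the output of Lemma 2.3 on the tables $T^{-1}_{\nu_S}\tilde\sigma_S$, for $S\subseteq H$ with $|S|\le2D$.

We call the candidate *good* if $\|\tilde\mu-\vec\mu\|_\infty\le\lambda$.

**Claim 3.4.** *For a good candidate, $\mu_i<\tau$ outside $H$ and $\mu_i\le\nu_i$ on $H$. The distribution $\alpha=T_{\mu_H/\nu_H}\pi_H$ arises from $\pi_H$ by flips of probability at most $\gamma$, and*
$$\|T_{\nu_H}\beta-\sigma_H\|_1\le\|\beta-\alpha\|_1\le\kappa .$$

*Proof.* We have $\mu_i\le\tilde\mu_i+\lambda\le\mu_i+2\lambda$, which gives the first sentence. On $H$, the flip probability is $(\nu_i-\mu_i)/(2\nu_i)\le\lambda/\tau=\gamma$. By (N4), $\alpha$ has mass at most $\theta$ outside $(V_H)^{+t}$. This set has VC dimension at most $D$ by Claim 2.2. Since $\sigma_H=T_{\nu_H}\alpha$, (N2) shows that each table is within $\eta\tau^{-2D}=\theta$ of $\alpha_S$. Now apply Lemma 2.3 and (N1). $\square$

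The support of $\beta$ may be much larger than $V$. However, a string created by the leftover noise is light compared with its neighbors. Let $x^{\oplus i}$ denote $x$ with bit $i$ flipped, and define
$$K=\Big\{x\in\{0,1\}^H:\ \beta(x)>\kappa+2\gamma\sum_{i\in H}\beta(x^{\oplus i})\Big\}.$$

**Claim 3.5.** *Every candidate has $\beta(K^c)\le n^{2D}\kappa+2n\gamma$. A good candidate has $K\subseteq V_H$.*

*Proof.* For the first statement, sum the reverse of the defining inequality over the strings of $K^c$ in the support of $\beta$. There are at most $n^{2D}$ of them.

For the second, let $x\notin V_H$. Each $v\in V_H$ differs from $x$ in some coordinate $i$. Its contribution to $\alpha(x)$ is at most $\gamma/(1-\gamma)\le2\gamma$ times its contribution to $\alpha(x^{\oplus i})$. Summing over $v$ gives
$$\alpha(x)-2\gamma\sum_{i\in H}\alpha(x^{\oplus i})\le0 .$$
Since $2\gamma\le1$, replacing $\alpha$ by $\beta$ changes the left side by at most $\|\beta-\alpha\|_1\le\kappa$. So $x\notin K$. $\square$

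### 3.3 Certifying a candidate

We cannot tell which candidates are good. The next lemma shows that any candidate that matches the small marginals is correct on most of $H$. It makes no assumption on $\vec\mu$.

**Lemma 3.6.** *Let $(H,\nu,\beta)$ be any candidate, and suppose that for some $\zeta>0$,*
$$\|T_{\nu_H}\beta-\sigma_H\|_{(54D)}\le\tau^{54D}\zeta^{D+1}.$$
*Then:*

*(i) $\|T_{\nu_H}\beta-\sigma_H\|_1\le n^{59D}\zeta^{D+1}$.*

*(ii) There is $E_1\subseteq H$ with $|E_1|\le2D$ such that $|\nu_i-\mu_i|\le2\zeta$ on $H\setminus E_1$, and*
$$\|\beta_{H\setminus E_1}-\pi_{H\setminus E_1}\|_1\le n^{59D}\zeta^{D+1}+2n\zeta .$$

*Proof.* We remove the noise that the two models share. For $i\in H$ let $\omega_i=\max(\mu_i,\nu_i)\ge\tau$, and put
$$P=T_{\mu_H/\omega}\,\pi_H,\qquad Q=T_{\nu_H/\omega}\,\beta .$$
By (N2), $\|P-Q\|_{(54D)}\le\zeta^{D+1}$. Let $p_i,q_i\le1/2$ be the flip probabilities of these two operators. For each $i$, at least one of them is zero.

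Suppose that $p_i>\zeta$ for all $i$ in a set $U$ of size $D+1$. Then $P_U(a)>\zeta^{D+1}$ for every pattern $a$. On the other hand $Q_U=\beta_U$, which vanishes on some pattern. This contradicts the bound on $P-Q$. So at most $D$ coordinates have $p_i>\zeta$. Since $d\le D$, the same argument applies to the $q_i$. Hence $E_1=\{i:\max(p_i,q_i)>\zeta\}$ has size at most $2D$.

Let $A=(V_H\cup\operatorname{supp}\beta)^{+2D}$, which has VC dimension at most $27D$. For a sample of $P$ to leave $A$, more than $D$ coordinates with $p_i\le\zeta$ must be flipped. So $P(A^c)\le(n\zeta)^{D+1}$ by (N4), and likewise for $Q$. By (1),
$$\|P-Q\|_1\le n^{54D}\big(\zeta^{D+1}+4(n\zeta)^{D+1}\big)\le n^{59D}\zeta^{D+1}.$$
Applying $T_\omega$ gives (i).

For $i\in H\setminus E_1$ we have $|\nu_i-\mu_i|=2\omega_i(p_i+q_i)\le2\zeta$. By (N3), replacing $P,Q$ by $\pi_H,\beta$ changes their marginals on $H\setminus E_1$ by a total of at most $\sum_{i\in H\setminus E_1}2(p_i+q_i)\le2n\zeta$. This gives (ii). $\square$

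### 3.4 The full algorithm

We use the standard Scheffé selection procedure [DL01], which also appears as the pruning lemma of [LZ16]. A proof of the version below is in the appendix.

**Lemma 3.7 (Pruning).** *Suppose that we can sample from and evaluate distributions $\sigma_1,\dots,\sigma_M$, one of which is $\delta$-close to $\sigma$. Using $\mathrm{poly}(M,1/\delta)$ samples and evaluations, we can find a sublist which, with probability at least $0.999$, contains every $\sigma_j$ that is $\delta$-close to $\sigma$, and contains only distributions that are $7\delta$-close to $\sigma$.*

In (3), set
$$\tau=\Big(\frac{\varepsilon}{100n}\Big)^2,\qquad\gamma=\tau^{2300},\qquad t=d.\tag{4}$$
Then $D=18d$. Since $n\le1/\tau$, we have
$$\eta\le\theta\le\kappa\le\tau^{2299d-9D}\le\tau^{118D}.$$
In particular, Claim 3.5 gives $\beta(K^c)\le\tau$ for every candidate. Let $\mu$ be the promised lower bound on the noise parameters, with $\mu=0$ if there is none.

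**Algorithm: Recover-Population**

- **Input:** $d,\varepsilon,\mu$ and samples from $\sigma$.
- **Output:** A pair $(\hat\pi,\hat\mu)$.

1. Run List-Noise with accuracy $\lambda$. Draw enough samples that $\|\tilde\sigma-\sigma\|_{(54D)}\le\eta$ with probability at least $0.999$.
2. For each $\tilde\mu\in L$, compute $(H,\nu,\beta)$ and $K$. Let $\hat\pi$ be $\beta$ conditioned on $K$, padded with zeros outside $H$. Let $\hat\mu_i=\max(\nu_i,\mu)$.
3. Keep the candidates that pass three tests:
   - **(T1)** $\|T_{\nu_H}\beta-\tilde\sigma_H\|_{(54D)}\le2\kappa$.
   - **(T2)** $|\mathbb E_{\tilde\sigma}\chi_U|\le2\tau^{|U|}$ for all $U\subseteq[n]\setminus H$ with $1\le|U|\le d+1$.
   - **(T3)** $\mathrm{VC}(K)\le d$.
4. Apply Lemma 3.7 to their distributions $\sigma(\hat\pi,\hat\mu)$, with $\delta=\varepsilon/7$.
5. Output a surviving pair with $|K|$ as small as possible.

*Proof of Theorem 1.1.* The list size and the number of samples are $(n/\varepsilon)^{O(d)}$. Each candidate has $n^{O(d)}$ strings, and each test examines $n^{O(d)}$ sets. This gives the running time. With probability at least $0.99$ all the estimates in steps 1 and 4 are accurate, and we assume so. Note that $\|\hat\pi_H-\beta\|_1\le2\tau$ for every candidate.

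*A good candidate survives.* One exists by Theorem 1.3. It passes (T1) by Claim 3.4, and (T3) by Claim 3.5. It passes (T2) because $\eta\le\tau^{d+1}$, because $\mu_i<\tau$ outside $H$, and because
$$\mathbb E_\sigma\chi_U=\Big(\prod_{i\in U}\mu_i\Big)\mathbb E_\pi\chi_U.\tag{5}$$
For this candidate $\hat\mu_H=\nu_H$, and both $\mu_i$ and $\hat\mu_i$ are below $\tau$ outside $H$. Setting these parameters to zero makes the coordinates outside $H$ uniform and independent in both models. So by (N3) and Claim 3.4,
$$\|\sigma(\hat\pi,\hat\mu)-\sigma\|_1\le2n\tau+2\tau+\kappa\le\varepsilon/7 ,$$
and the candidate survives step 4.

*Items 1 and 2.* The good candidate has $|K|\le|V_H|\le k$. So item 1 follows from step 5 and (T3). Item 2 follows from Lemma 3.7.

*Item 3.* Consider the candidate that is output. By (T1), $\|T_{\nu_H}\beta-\sigma_H\|_{(54D)}\le3\kappa$. So Lemma 3.6 applies with
$$\zeta^{D+1}=3\kappa\tau^{-54D}\le\tau^{63D}.$$
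Thus $\zeta\le\tau$ and $n^{59D}\zeta^{D+1}\le\tau$. Let $E_1$ be the set given by the lemma, so $|E_1|\le36d$.

Let $E_2=\{i\notin H:\mu_i\ge8n\tau\}$. Suppose that it contains a set $S$ of size $d+1$. By (T2) and (5), $|\mathbb E_\pi\chi_U|\le3(8n)^{-|U|}$ for all nonempty $U\subseteq S$. These bounds sum to at most $3(e^{1/8}-1)<1$. By Fourier inversion $\pi_S$ is positive everywhere, so $V$ shatters $S$, a contradiction. Hence $|E_2|\le d$.

Take $E=E_1\cup E_2$. Since $\mu_i\ge\mu$, every $i\notin E$ satisfies
$$|\hat\mu_i-\mu_i|\le|\nu_i-\mu_i|\le8n\tau<\varepsilon/n .$$
In particular, the set $R=\{i\notin E:\mu_i\ge\varepsilon/n\}$ lies inside $H\setminus E_1$. Lemma 3.6(ii) then gives $\|\hat\pi_R-\pi_R\|_1\le3\tau+2n\tau\le\varepsilon$. $\square$

### 3.5 Polynomial dependence on the accuracy

If we keep the leftover noise inside the population, then $\gamma$ no longer has to be smaller than $\varepsilon$. It is enough that $\gamma^{t+1}$ is.

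*Proof of Theorem 1.2(a).* Fix an integer constant $c\ge1$ such that List-Noise runs in time $(n/\lambda)^{cd}$. In (3), take $\tau=\mu$ and $t=cd$. Let $\gamma$ be the largest power of two with
$$\theta=(n\gamma)^{t+1}\le\varepsilon(\mu/n)^{71D}.$$
Compute all the candidates. Output $(\beta,\nu)$ for any candidate that has $\nu\in[\mu,1]^n$, and hence $H=[n]$, and that passes (T1).

A good candidate qualifies by Claim 3.4. For any qualifying candidate, Lemma 3.6(i) with $\zeta^{D+1}=3\kappa\mu^{-54D}$ gives
$$\|T_\nu\beta-\sigma\|_1\le3n^{68D}\mu^{-54D}\theta\le\varepsilon .$$
The support of $\beta$ has VC dimension at most $D=O(d)$.

List-Noise takes time at most $(n/(\gamma\mu))^{t}\le(n^2/\mu)^t/\theta=(n/\mu)^{O(d)}/\varepsilon$. The empirical marginals are tabulated once, in time $n^{O(d)}/\eta^2=(n/\mu)^{O(d)}/\varepsilon^2$. After that, each candidate takes time $n^{O(d)}\,\mathrm{polylog}(1/(\varepsilon\mu))$. $\square$

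*Proof of Theorem 1.2(b).* Use the parameters (4), with $\varepsilon$ replaced by a power of two $\varepsilon'\in[\varepsilon^{1/d}/2,\varepsilon^{1/d}]$. Computing the candidates takes time $(n/\varepsilon')^{O(d)}=n^{O(d)}/\varepsilon^{O(1)}$. Now $\tau$ may exceed $\varepsilon$, so the coordinates in $W=[n]\setminus H$ cannot be ignored. We extend each candidate to them by a second linear program.

Let $\omega=2n\tau$, and let $\hat\mu$ equal $\nu$ on $H$ and $\omega$ on $W$. Let $B=\operatorname{supp}\beta$. Let $Z$ be an explicit distribution on $\{0,1\}^W$, with support of size $n^{O(d)}$, whose marginals on at most $2d$ coordinates are uniform [ABI86]. For a function $F(y,z)$ on $\{0,1\}^H\times\{0,1\}^W$ and a set $U\subseteq W$, write
$$F^U(y)=\sum_zF(y,z)\chi_U(z).$$
Put $\tilde Q=T_{\hat\mu}^{-1}\tilde\sigma$. We let $\hat\pi$ be a distribution on $B\times\operatorname{supp}Z$ minimizing
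$$\max_{|U|\le d}\|\hat\pi^U-\tilde Q^U\|_{(2D)}.$$
This program has size $n^{O(d)}$, and uses only marginals of $\tilde\sigma$ on at most $2D+d$ coordinates.

Consider a good candidate, with $\alpha$ as in Claim 3.4, and let $Q=T_{\vec\mu/\hat\mu}\pi$. Then $\sigma=T_{\hat\mu}Q$, $Q_H=\alpha$ and $\alpha(B^c)\le\kappa$. Given the string drawn from $\pi$, the coordinates of a sample of $Q$ are independent, and $\mu_i/\omega\le1/(2n)$ on $W$. Hence
$$|Q^U(y)|\le(2n)^{-|U|}\alpha(y).$$
Define
$$P(y,z)=Z(z)\sum_{|U|\le d}Q^U(y)\chi_U(z).$$
This function is nonnegative, since $\sum_{U\ne\emptyset}(2n)^{-|U|}\le e^{1/2}-1<1$. By the choice of $Z$, we have $P^U=Q^U$ for $|U|\le d$. In particular, $P$ is a distribution with $P_H=\alpha$. Conditioning it on $y\in B$ changes it by at most $2\kappa$ in $\ell_1$, and makes it feasible.

Let $\kappa'=\kappa\tau^{-d}\le\tau^{117D}$. By (N2), $\|\tilde Q^U-Q^U\|_{(2D)}\le\eta\tau^{-2D-d}\le\kappa'$ for $|U|\le d$. So the optimum is at most $3\kappa'$, and $\|\hat\pi^U-Q^U\|_{(2D)}\le4\kappa'$. Applying (1) with $A=B$ gives
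$$\|\hat\pi^U-Q^U\|_1\le6n^{2D}\kappa'\le\tau^d\qquad\text{for }|U|\le d.$$
For larger $U$ this norm is at most $2$. Now expand in the characters of $z$, and use $n\omega\le\varepsilon'/5000$:
$$\|T_{\hat\mu}\hat\pi-\sigma\|_1\le\sum_{U\subseteq W}\omega^{|U|}\|\hat\pi^U-Q^U\|_1\le2\tau^d+4(n\omega)^{d+1}\le\varepsilon/7 .$$
We apply Lemma 3.7 with $\delta=\varepsilon/7$ to the extended candidates, and output any survivor. $\square$

## References

[ABI86] N. Alon, L. Babai and A. Itai. "A fast and simple randomized parallel algorithm for the maximal independent set problem". *Journal of Algorithms* 7 (1986).

[CM19] S. Chen and A. Moitra. "Beyond the low-degree algorithm: mixtures of subcubes and their applications". *STOC* 2019.

[DL01] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[DOS20] A. De, R. O'Donnell and R. Servedio. "Sharp bounds for population recovery". *Theory of Computing* 16 (2020).

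[DRWY12] Z. Dvir, A. Rao, A. Wigderson and A. Yehudayoff. "Restriction access". *ITCS* 2012.

[DST16] A. De, M. Saks and S. Tang. "Noisy population recovery in polynomial time". *FOCS* 2016.

[FOS08] J. Feldman, R. O'Donnell and R. Servedio. "Learning mixtures of product distributions over discrete domains". *SIAM Journal on Computing* 37 (2008).

[Hau95] D. Haussler. "Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension". *Journal of Combinatorial Theory A* 69 (1995).

[HLW94] D. Haussler, N. Littlestone and M. Warmuth. "Predicting {0,1}-functions on randomly drawn points". *Information and Computation* 115 (1994).

[KMR+94] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. "On the learnability of discrete distributions". *STOC* 1994.

[LZ15] S. Lovett and J. Zhang. "Improved noisy population recovery, and reverse Bonami-Beckner inequality for sparse functions". *STOC* 2015.

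[LZ16] S. Lovett and J. Zhang. "Noisy population recovery from unknown noise". ECCC Report TR16-021, 2016. Conference version in *COLT* 2017.

[PSW17] Y. Polyanskiy, A. T. Suresh and Y. Wu. "Sample complexity of population recovery". *COLT* 2017.

[Sau72] N. Sauer. "On the density of families of sets". *Journal of Combinatorial Theory A* 13 (1972).

[She72] S. Shelah. "A combinatorial problem; stability and order for models and theories in infinitary languages". *Pacific Journal of Mathematics* 41 (1972).

[Val15] G. Valiant. "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem". *Journal of the ACM* 62 (2015).

[Wu26] P. Wu. "Polynomial-in-r bounds for forbidden traces of uniform hypergraphs". arXiv:2610.08151, 2026.

[WY16] A. Wigderson and A. Yehudayoff. "Population recovery and partial identification". *Machine Learning* 102 (2016).

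## A Technical claims

*Proof of Claim 2.2.* For all $s$ and $r$ we have $\sum_{j\le r}\binom sj\le4^r\sum_j\binom sj4^{-j}=4^r(5/4)^s$. Suppose that $(V\cup V')^{+t}$ shatters a set $S$ of size $s$. Then the balls of radius $t$ around $V_S\cup V'_S$ cover $\{0,1\}^S$. By Theorem 2.1(i),
$$2^s\le2\cdot4^{d+t}(25/16)^s .$$
Since $(32/25)^3>2$, it follows that $s\le6(d+t)+3\le9(d+t)$. $\square$

*Proof of Lemma 3.7.* For each ordered pair $j,l$, let $A_{jl}=\{x:\sigma_j(x)>\sigma_l(x)\}$. Estimate every $\sigma(A_{jl})$ and $\sigma_j(A_{jl})$ within $\delta$ by sampling. Discard $j$ if, for some $l$, the two estimates differ by more than $3\delta$. When the estimates are accurate, no $\delta$-close distribution is discarded. If $j$ survives and $\sigma_l$ is $\delta$-close to $\sigma$, then the statistical distance between $\sigma_j$ and $\sigma_l$ is
$$\sigma_j(A_{jl})-\sigma_l(A_{jl})\le5\delta+\delta .$$
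So $\sigma_j$ is $7\delta$-close to $\sigma$. $\square$

The last claim follows the known approach of embedding a hard supervised problem in a mixture [FOS08; CM19]. In the *sparse noisy parity* problem we receive samples $x$, where $x_1,\dots,x_{n-1}$ are uniform and $x_n$ is their parity on an unknown set $S$, flipped with probability $1/4$. The goal is to find $S$.

**Claim A.1.** *Suppose that items 1 and 2 of Theorem 1.1 can be achieved for $1/2$-bounded noise in time $F(n,d,\varepsilon)$. Then sparse noisy parity with $|S|=d-1$ can be solved in time $\big(F(n,d,3^{-d}/40)+2^{O(d)}\big)\,\mathrm{poly}(n)$.*

*Proof.* Let $J=S\cup\{n\}$. Replace each sample $x$ by its bitwise AND $y$ with a fresh uniform string, and let $\sigma$ be the law of $y$. The bits outside $J$ are independent of each other and of $y_J$, and each equals $1$ with probability $1/4$. So $\sigma=\sigma(\pi,\vec\mu)$, where $\pi$ is the law of $y_J$ padded with zeros, $\mu_i=1$ on $J$, and $\mu_i=1/2$ elsewhere. The support of $\pi$ has size at most $2^d$ and VC dimension at most $d$.

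Let $\sigma^{(i)}$ be $\sigma$ with bit $i$ replaced by a fresh bit of mean $1/4$. If $i\notin J$, then $\sigma^{(i)}=\sigma$. If $i\in J$, then the function $\prod_{j\in J}(1-4y_j)$ has mean $1/2$ under $\sigma$ and mean $0$ under $\sigma^{(i)}$. It is bounded by $3^d$ in absolute value, so the two distributions are at statistical distance at least $3^{-d}/4$.

Let $\hat\sigma$ be the learned distribution. Its distance from $\hat\sigma^{(i)}$ is at most $3^{-d}/20$ for $i\notin J$, and at least $3^{-d}/5$ for $i\in J$. This distance equals $\mathbb E_{y\sim\hat\sigma}\max\big(0,1-\hat\sigma^{(i)}(y)/\hat\sigma(y)\big)$. Since $\hat\sigma$ has at most $2^d$ components, sampling distinguishes the two cases for all $i$ in time $2^{O(d)}\mathrm{poly}(n)$. This identifies $J$, and hence $S$. $\square$
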